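\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\jt}{\langle t\rangle}
\newcommand{\mi}{\mu_{\rm initial}}
\newcommand{\mf}{\mu_{\rm final}}

\begin{document}

\title{Weak-Noise Schr\"odinger Bridges over Dilute Morse Swarms:\\
An H-Stability Threshold for the Steering Cost on Tori of Dimension at Least Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Interactions can lower the energy needed to steer a swarm. The mean-field Schr\"odinger bridge problem is nonconvex, however, and its stationary points do not tell how large the saving can be. We study the global minimum for inertial agents with Morse interactions on a torus of dimension $d\ge2$, under mild bounds on the endpoint densities. We take an iterated limit in which first the noise vanishes, then the interaction range vanishes, and finally the coupling grows. The force generated by any bounded density tends to zero in this limit, which suggests that the cost should be that of non-interacting optimal transport. We show that it is not. If the potential is catastrophic, then on every horizon the minimum energy converges to the energy needed to change the mean velocity, and every other feature of the target is obtained for free. If the potential is H-stable, the cost of changing the velocity spread must be added. The resulting formula is a lower bound on every horizon $T$, and it is exact when the local velocity variances at the endpoints are at least $2d/T^2$. The proof constructs exact collisions of the Vlasov equation, including one that creates a self-bound droplet, and shows that an arbitrarily weak control can arrange them to carry out any local change that the conservation laws allow.
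\end{abstract}

\maketitle

\section{Introduction}

\emph{Attraction at long range and repulsion at short range} help organize moving agents into clumps, flocks, and mills. The Morse potential is a standard model of these two tendencies. D'Orsogna et al.~\cite{dorsogna} observed that its patterns fall into two classes, according to a criterion from statistical mechanics. An \emph{H-stable} swarm grows in size as agents are added. A \emph{catastrophic} swarm condenses, and its binding energy per agent grows without bound.

When a swarm must reach a given configuration by a given time, a control has to supplement these forces. The control of least energy defines a \emph{Schr\"odinger bridge}, which also describes the most likely evolution between two observed distributions \cite{schrodinger,daipra,fischer}. Eldesoukey, Haider, Napolitano, Chen, and Halder \cite{source} recently posed this problem for inertial Cucker--Smale and Morse swarms. They computed stationary points and found that the control sometimes profits from the interaction and sometimes has to resist it. In their one-dimensional Morse example, the interaction raised the cost. Since the problem is nonconvex, such computations leave the underlying question open: \emph{how much of the steering can the interaction be made to do?}

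\vspace{5pt}
\noindent\textbf{Scope and Significance}\\[5pt]
We answer this question for weakly noisy, dilute Morse swarms on a periodic domain of dimension $d\ge2$. We send the noise to zero, then the interaction range to zero, and then the coupling to infinity. Let $m_0,m_T$ be the mean velocities and $S_0,S_T$ the velocity standard deviations of the endpoint densities, which satisfy the bounds \eqref{eq:A} below. Theorem~\ref{thm:main} shows that the minimum control energy converges to
\begin{align*}
\frac{|m_T-m_0|^2}{2T}\quad\text{(catastrophic)},\qquad\qquad
\frac{|m_T-m_0|^2+(S_T-S_0)^2}{2T}\quad\text{(H-stable)}.
\end{align*}
The first formula holds for every horizon $T$. The second holds when the local velocity variances at the endpoints are at least $2d/T^2$, and some restriction of this kind is necessary.

The first value is the least that any momentum-conserving interaction could achieve. A catastrophic Morse potential is therefore asymptotically optimal among such interactions, for every one of these tasks. The spatial patterns appear in neither formula, although the interaction formally disappears in the limit.

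The saving comes from structures as small as the interaction range. Aiming nearby agents at a common point costs almost nothing, while their ensuing collision changes velocities by an amount that does not shrink with the range. We show that such collisions generate every local change of the velocity distribution that preserves mass, momentum, and energy. A catastrophic swarm can also borrow energy by forming droplets. At the resulting high speeds, a weak force suffices to settle the energy balance, as in the Oberth effect of rocketry.

\vspace{5pt}
\noindent\textbf{Relation to Prior Work}\\[5pt]
Mean-field bridges for first-order dynamics were introduced by Backhoff et al.~\cite{backhoff}, and kinetic bridges without interaction were analyzed in \cite{chiarini}. Following \cite{source}, necessary conditions for general interactions were derived in \cite{sequel}, and the existence of equilibria for a non-cooperative variant was proved in \cite{bayraktar}. Finite-population approximations of transport under McKean--Vlasov dynamics are studied in \cite{hernandez}. Without interaction, bridges converge to optimal transport as the noise vanishes \cite{mikami,leonard,cgp}. To our knowledge, the global minimum for Morse kinetics has not been determined before in a regime where the interaction affects it.

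The closest precedent in spirit is Shnirelman's work on ideal fluids \cite{shnirelman}. There, arbitrarily small forces connect planar flows of equal energy and momentum, if enough time is allowed. Here the horizon is fixed, the optimal cost is identified, and energy itself ceases to be an obstruction beyond a sharp threshold.

Several of our tools have known origins. The failure of H-stability is tied to the existence of ground states in \cite{canizo,simione}, and our droplet is a polytrope obtained by the variational reduction used in \cite{rein}. Our dispersive estimates follow the method of Bardos and Degond \cite{bardos}, and small-data scattering for screened interactions is known \cite{choi,iacobelli}. We need in addition a solution that contains a bound state in one time direction and disperses completely in the other.

\section{Schr\"odinger Bridge Formulation}

\subsection{Stochastic Control Formulation}

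Throughout, $d\ge2$, $\T^d=\R^d/\mathbb Z^d$, and
\begin{align*}
W(x)=C_R\,e^{-|x|/\ell_R}-C_A\,e^{-|x|/\ell_A},\qquad C_R,C_A>0,\quad 0<\ell_R<\ell_A .
\end{align*}
The Fourier transform $\widehat W(k)$ is a positive multiple of
\[
C_R\ell_R^d\,(1+\ell_R^2|k|^2)^{-(d+1)/2}-C_A\ell_A^d\,(1+\ell_A^2|k|^2)^{-(d+1)/2}.
\]
If $C_R\ell_R^d\ge C_A\ell_A^d$, then $\widehat W\ge0$, and $W$ is called \emph{H-stable}. Otherwise $\int W<0$, and $W$ is called \emph{catastrophic}.

For a coupling $\lambda>0$ and a range $\ep>0$, put
\[
W_{\lambda,\ep}(x)=\lambda\sum_{k\in\mathbb Z^d}W\Big(\frac{x+k}{\ep}\Big),\qquad g[\rho]=-\nabla W_{\lambda,\ep}*\rho,
\]
with $\nabla W(0)=0$. The controlled swarm on $\T^d\times\R^d$ obeys
\begin{align}\label{eq:sde}
{\rm d}X_t=V_t\dd t,\qquad {\rm d}V_t=\big(g[\rho_t](X_t)+u_t\big)\dd t+\sigma\dd B_t,\qquad \rho_t={\rm Law}(X_t).
\end{align}
In the variables $x/\ep$ and $t/\ep$, this is the unscaled Morse model with total mass $\lambda$ in a box of side $1/\ep$. Letting $\ep\to0$ and then $\lambda\to\infty$ thus describes a large, dilute swarm.

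The minimum energy is
\begin{align}\label{eq:J}
J(\lambda,\ep,\sigma)=\inf\Big\{\frac12\,\E\int_0^T|u_t|^2\dd t:\ (X_0,V_0)\sim\mi,\ (X_T,V_T)\sim\mf\Big\},
\end{align}
where the infimum is over weak solutions of \eqref{eq:sde} with progressively measurable $u$. The feedback $\E[u_t\,|\,X_t,V_t]$ has no greater energy and yields a weak solution of the controlled Vlasov--Fokker--Planck equation. The superposition principle \cite{trevisan} gives the converse. Hence $J/\sigma^2$ is the value of the Morse bridge problem of \cite{source}, posed on the torus.

We assume that each endpoint distribution has a density $\mu$ with
\begin{align}\label{eq:A}
\sup\mu<\infty,\qquad \int\sup_x\mu(x,v)\dd v<\infty,\qquad \iint|v|^2\mu\dd x\dd v<\infty .
\end{align}
For $(X,V)\sim\mu$, the \emph{mean velocity} is $m=\E V$ and the \emph{spread} is $S=(\E|V-m|^2)^{1/2}$. The \emph{local mean} and \emph{local variance} are
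\[
U(x)=\E[V\,|\,X=x],\qquad \vartheta(x)=\E\big[|V-U(x)|^2\,\big|\,X=x\big].
\]
Subscripts $0$ and $T$ refer to $\mi$ and $\mf$.

\subsection{The Non-Interacting Benchmark}\label{sec:bench}

Let $c_\tau(z,z')$ be the least value of $\frac12\int_0^\tau|\ddot x|^2\dd t$ among paths joining the phase-space points $z$ and $z'$. It is attained by a cubic arc. Let $\mathcal T_\tau(\mu,\mu')$ be the corresponding optimal transport cost between measures of equal mass. The function $c_\tau(z,z')$ is continuous and grows at most quadratically in the velocities. Therefore $\mathcal T$ is jointly continuous in $\tau>0$ and in the two measures, under weak convergence together with convergence of second moments. Writing $\Theta_t$ for free flight, $(x,v)\mapsto(x+tv,v)$, we have $\mathcal T_\tau(\mu,\mu')=0$ exactly when $\mu'=\Theta_\tau\mu$.

Observe that $|g[\rho]|\le C\lambda\ep^{d-1}\sup\rho$, and that the path $X_t-\sigma\int_0^tB_s\dd s$ has acceleration $g+u$. Consequently, along any family of admissible evolutions,
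\begin{align}\label{eq:bench}
\sigma\to0\ \text{ and }\ \lambda\ep^{d-1}\sup_{t,x}\rho_t\to0
\quad\Longrightarrow\quad
\liminf\frac12\,\E\int_0^T|u_t|^2\dd t\ \ge\ \mathcal T_T(\mi,\mf).
\end{align}
An evolution can beat the non-interacting cost only by concentrating.

\section{Bridges over Short-Range Morse Kinetics}

\subsection{Phase-Space Endpoint Constraints}

For $\beta\ge0$, define
\begin{align*}
\mathcal E_\beta=\frac{1}{2T}\Big[|m_T-m_0|^2+\Big(\sqrt{S_T^2+\beta}-\sqrt{S_0^2+\beta}\Big)^2\Big],
\qquad
\mathcal E_\infty=\lim_{\beta\to\infty}\mathcal E_\beta=\frac{|m_T-m_0|^2}{2T}.
\end{align*}
We write $J\to\mathcal E$ to mean
\[
\lim_{\lambda\to\infty}\ \limsup_{\ep\to0}\ \limsup_{\sigma\to0}\ |J(\lambda,\ep,\sigma)-\mathcal E|=0 .
\]

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $T>0$, and let $\mi,\mf$ be probability densities on $\T^d\times\R^d$ that satisfy \eqref{eq:A}.
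\begin{enumerate}
\item[(i)] If $C_R\ell_R^d<C_A\ell_A^d$, then $J\to\mathcal E_\infty$.
\item[(ii)] If $C_R\ell_R^d\ge C_A\ell_A^d$, then $\liminf_{\ep\to0}\liminf_{\sigma\to0}J\ge\mathcal E_0$ for every $\lambda$. If moreover $\vartheta_0,\vartheta_T\ge 2d/T^2$ almost surely under the respective spatial marginals, then $J\to\mathcal E_0$.
\end{enumerate}
In particular, $J\to0$ for all such endpoints with equal mean velocities if and only if $W$ is catastrophic.
\end{theorem}

\begin{proof}[Proof of the lower bounds]
Fix $\lambda$. Choose $\Lambda\ge0$ such that $\iint W_{\lambda,\ep}(x-x')\dd\rho\dd\rho\ge-\Lambda$ for all probability measures $\rho$ and all small $\ep$. We may always take $\Lambda=2\lambda\sup|W|$. In the H-stable case we may take $\Lambda=0$, since the Fourier coefficients of $W_{\lambda,\ep}$ are nonnegative.

Consider an evolution of finite energy, with an independent copy $(X',V')$. Put $m(t)=\E V_t$, $\tilde u_t=u_t-\E u_t$, and
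\[
H(t)=\E|V_t-m(t)|^2+\E\,W_{\lambda,\ep}(X_t-X_t')+\Lambda+\sigma .
\]
Since $\nabla W$ is odd, It\^o's formula gives
\[
\dot m=\E u_t,\qquad \dot H=2\,\E\big[(V_t-m)\cdot\tilde u_t\big]+d\sigma^2 .
\]
The cusp of $W$ is harmless here, because $V_t=V_t'$ at almost every time at which $X_t=X_t'$. As $H\ge\E|V_t-m|^2+\sigma$, we obtain
\begin{align}\label{eq:speed}
\Big|\frac{\rm d}{{\rm d}t}\sqrt H\Big|\le\big(\E|\tilde u_t|^2\big)^{1/2}+\frac d2\,\sigma^{3/2}.
\end{align}
At the endpoints, $H=S^2+\Lambda+\sigma+O(\lambda\ep^d)$ by \eqref{eq:A}. Since $\E|u_t|^2=|\dot m|^2+\E|\tilde u_t|^2$, the Cauchy--Schwarz inequality yields
\[
\liminf_{\ep\to0}\liminf_{\sigma\to0}J\ \ge\ \mathcal E_\Lambda\ \ge\ \mathcal E_\infty .\qedhere
\]
\end{proof}

This argument also shows that the limit $\lambda\to\infty$ is needed in (i) whenever $S_0\ne S_T$. The upper bounds are proved in Section~\ref{sec:collisions}.

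\subsection{Spatial Endpoint Marginals and Time Series}

Two consequences concern inference from snapshots. Both are stated in the iterated limit of Theorem~\ref{thm:main}.

\begin{corollary}
\emph{(a)} Let the initial phase-space prior $\nu_0$ satisfy \eqref{eq:A}, and let $\rho_{\rm final}$ be any bounded probability density on $\T^d$. Suppose that $W$ is catastrophic, or that the local variance of $\nu_0$ is at least $2d/T^2$. Then the energy needed to reach the spatial marginal $\rho_{\rm final}$ from $\nu_0$ tends to zero.

\emph{(b)} Let $W$ be catastrophic. Prescribe phase-space densities satisfying \eqref{eq:A}, with mean velocities $m_j$, at times $T_0<\dots<T_n$. Then the energy needed to pass through all of them tends to $\sum_j|m_j-m_{j-1}|^2/\big(2(T_j-T_{j-1})\big)$.
\end{corollary}

\begin{proof}
For (a), take $\mf$ to be the product of $\rho_{\rm final}$ and a Maxwellian with the mean and spread of $\nu_0$. For (b), the minimum energy is additive over the intervals, since evolutions can be restricted and concatenated.
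\end{proof}

In (a), the velocity prior is left unchanged, so no initial relative entropy is paid either.

\section{Steering by Collisions}\label{sec:collisions}

\subsection{Collisions and Droplets}

In this subsection we work on $\R^d$, with the unscaled force $F[\rho]=-\nabla W*\rho$ and with arbitrary total mass. We write $\jt=1+|t|$. A \emph{solution} is a finite measure $\Pi$ on trajectories such that $X(t)$ has a bounded density $\rho_t$ and $\ddot X=F[\rho_t](X)$. A \emph{droplet} is a stationary solution of negative total energy whose phase-space distribution is compactly supported and even in both $x$ and $v$.

\begin{definition}\label{def:collision}
A \emph{collision} is a solution whose trajectories split, separately on each half-line $\pm t\ge0$, into a gas and at most one bound group, as follows.
\begin{enumerate}
\item The gas has density at most $C\jt^{-d}$. Each of its trajectories has a limiting velocity $V^\pm$, with $|V^\pm|\le C$ and
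\[
|X-tV^\pm|\le C,\qquad|\dot X-V^\pm|\le C\jt^{-3/2},\qquad|\ddot X|\le C\jt^{-5/2}.
\]
\item In a bound group, $X=X^*+Y$, where the $X^*$ are distributed as the orbits of a droplet and $Y,\dot Y,\ddot Y$ decay uniformly and exponentially. When a bound group is present, $|V^\pm|$ is bounded away from zero on the accompanying gas.
\end{enumerate}
We denote the mass distribution of $V^\pm$ by $\gamma^\pm$.
\end{definition}

\begin{proposition}\label{prop:collisions}
\emph{(a)} There is a collision without bound groups for which $Q=\int v\otimes v\dd(\gamma^+-\gamma^-)$ is nonzero.

\emph{(b)} If $W$ is catastrophic, there is a collision with a bound group for $t\le0$ and none for $t\ge0$.
\end{proposition}

The proof is given in Appendix~\ref{app:collisions}. Collisions conserve mass, momentum, and energy, and the potential energy involving the gas vanishes as $t\to\pm\infty$. In particular, $Q$ is traceless.

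Two symmetries produce further collisions. The first is $X(t)\mapsto OX(st)$, with $O$ orthogonal, $s>0$, and all masses multiplied by $s^2$. The second is the reversal $X(t)\mapsto-X(-t)$, which exchanges the incoming and outgoing velocity distributions and droplets. In the catastrophic case, we can thus rescale collision (b) so that its droplet has any prescribed energy $-\beta<0$ per unit mass. Let $M$ be the mass of that droplet.

Fix $\beta$. The available \emph{types} of collision are this \emph{destruction}, its reversal, called \emph{creation}, and all images of collision (a) under the symmetries, called \emph{elastic}. In the H-stable case we set $\beta=0$ and use only elastic types.

\subsection{Local Reactions}

On the macroscopic scale a droplet is a point. We therefore describe the swarm by two species, using the space
\[
\mathbb L=L^1\big(\T^d\times\R^d\times\{{\rm gas},{\rm drop}\};\ (1+|v|^2)\dd x\dd v\big).
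\]
The \emph{local invariants} of $\nu\in\mathbb L$ are
\[
\mathcal I[\nu](x)=\sum_{\rm species}\int\Big(1,\ v,\ \tfrac12|v|^2-\beta\mathbf 1_{\rm drop}\Big)\,\nu\dd v .
\]
For a type $a$, let $\Gamma_a^\pm$ have gas part $\gamma^\pm$. Its droplet part is $M\delta_0$ if there is a bound group on that side, and zero otherwise.

A \emph{reaction} assigns intensities $\zeta_a(x,v)\ge0$, of finite mass and second moment, to finitely many types. Its reactant $r^-$ and product $r^+$ are
\[
r^\pm=\sum_a\zeta_a*_v\Gamma^\pm_a ,
\]
where the convolution is in velocity. The conservation laws give $\mathcal I[r^+]=\mathcal I[r^-]$. A \emph{step} is a passage from a probability density $q+r^-$ to $q+r^+$, where the \emph{spectator} $q\in\mathbb L$ is nonnegative and has a nonzero gas part.

The next lemma is an analogue of Boltzmann's characterization of collision invariants.

\begin{lemma}\label{lem:span}
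If $h\in\mathbb L$ has no droplet part and $\mathcal I[h]=0$, then $h$ is a limit in $\mathbb L$ of differences $r^+-r^-$ of elastic reactions.
\end{lemma}

\begin{proof}
By reversal, these differences form a linear subspace. Let $\psi(x,v)$, with $|\psi|\le C(1+|v|^2)$, annihilate it. Then for every $s$ and $O$,
\[
\int\psi(x,w+sOv)\dd(\gamma^+-\gamma^-)(v)=0\qquad\text{for almost all }(x,w).
\]
A mollification of $\psi$ satisfies this everywhere. Expanding it as $s\to0$ gives $\nabla_v^2\psi:OQO^\top=0$. The orthogonal group acts irreducibly on traceless symmetric matrices, and $Q\neq0$. Hence $\nabla_v^2\psi=\kappa(x,v)I$.

For each $j$, choose $i\ne j$. Then $\partial_{v_j}\kappa=\partial_{v_i}(\partial_{v_i}\partial_{v_j}\psi)=0$. So $\psi(x,\cdot)$ is a linear combination of $1$, $v$, and $|v|^2$. This remains true for almost every $x$ when the mollification is removed, and therefore $\psi$ annihilates $h$. The Hahn--Banach theorem completes the proof.
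\end{proof}

A reaction obtained in this way may require more reactant than the swarm contains. We handle this by running it in small portions.

\begin{lemma}\label{lem:convert}
Let $\nu,\nu'\in\mathbb L$ be probability densities with $\mathcal I[\nu]=\mathcal I[\nu']$, without droplets if $\beta=0$, and let $\theta\in(0,1)$. There is a finite sequence of steps, linked by free flight and of arbitrarily short total duration, that leads from a state within $C\theta$ of $\nu$ to a state within $C\theta$ of $\nu'$ in $\mathbb L$. Here $C$ does not depend on $\theta$. The droplet masses of these two states are those of $\nu$ and $\nu'$ divided by $1+\theta$.
\end{lemma}

\begin{proof}
Let $D,D'$ be the droplet parts of $\nu,\nu'$. Use destruction with intensity $D/M$ and creation with intensity $D'/M$, and apply Lemma~\ref{lem:span} to what remains of $\nu'-\nu$. This gives a reaction whose reactant and product have droplet parts $D$ and $D'$, and whose error $e=\nu'-\nu-(r^+-r^-)$ satisfies $\|e\|<\theta/3$. Choose $N$ with $\|r^-\|/N<\theta/3$.

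At time $j\tau$, for $0\le j<N$, use the intensities $\Theta_{j\tau}\zeta_a/N$. Denote the reactant and product, pulled back by $\Theta_{-j\tau}$, by $r_j^\pm/N$. Explicitly,
\[
r_j^\pm(x,v)=\sum_a\int\zeta_a(x+j\tau v',v-v')\,\Gamma_a^\pm({\rm d}v').
\]
Thus $r_j^\pm\to r^\pm$ in $\mathbb L$ as $\tau\to0$, and the droplet parts do not depend on $\tau$. Starting from $\nu$, the pulled-back spectator at step $j$ would be
\[
q_j=\nu+\frac1N\sum_{i<j}(r_i^+-r_i^-)-\frac{r_j^-}N .
\]
Its droplet part is $(1-\frac{j+1}N)D+\frac jND'\ge0$. Moreover, as $\tau\to0$,
\[
q_j\to\Big(1-\frac jN\Big)\nu+\frac jN(\nu'-e)-\frac{r^-}N\ \ge\ -|e|-\frac{r^-}N .
\]
For small $\tau$, the maximum of the negative parts of the $q_j$ is therefore pure gas and has norm less than $\theta$. Add to it a multiple of the standard Maxwellian, so that the sum $p$ has mass $\theta$. Use the spectators $\Theta_{j\tau}(q_j+p)$, and divide all densities and intensities by $1+\theta$. The first state is $(\nu+p)/(1+\theta)$, and the last tends to $(\nu'-e+p)/(1+\theta)$ as $\tau\to0$.
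\end{proof}

\subsection{Schedules and the Upper Bounds}

A \emph{schedule} consists of steps $\nu_k^-\to\nu_k^+$ at times $0<t_1<\dots<t_n<T$. We set $t_0=0$ and $t_{n+1}=T$, and regard $\nu_0^+=\mi$ and $\nu_{n+1}^-=\mf$ as pure gas. We require that $\nu_k^+$ and $\nu_{k+1}^-$ have the same droplet mass. The \emph{cost} of the schedule is
\[
\sum_{k=0}^n\mathcal T_{t_{k+1}-t_k}(\nu_k^+,\nu_{k+1}^-),
\]
where each species is transported separately. The steps themselves are not charged. This is justified by the following result, proved in Appendix~\ref{app:realize}.

\begin{proposition}\label{prop:realize}
The cost of every schedule is at least $\limsup_{\lambda\to\infty}\limsup_{\ep\to0}\limsup_{\sigma\to0}J$.
\end{proposition}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Take $\beta=0$ in case (ii), and any $\beta\ge2d/T^2$ in case (i). Then $\vartheta+\beta\ge2d/T^2$ at both endpoints. We construct schedules whose costs are at most $\mathcal E_\beta+o(1)$. By Proposition~\ref{prop:realize} this proves (ii), and letting $\beta\to\infty$ proves (i).

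Let $m(t)$ be the affine function from $m_0$ to $m_T$, and let $S(t)$ be the affine function from $\sqrt{S_0^2+\beta}$ to $\sqrt{S_T^2+\beta}$. Put
\[
\tau_0=\int_0^{T/2}\frac{S(t)}{S(0)}\dd t\ \ge\ \frac{3T}8 .
\]

\emph{Preparation.} Let $Z$ be a sum of three independent uniform variables on $[-\frac12,\frac12]^d$, so that $\E|Z|^2=d/4$. Let $G$ be a standard Gaussian vector. For a density $\mu$ with spatial marginal $\rho$, local mean $U$, and local variance $\vartheta$, let $\nu[\mu]$ be the law of
\[
X\sim\rho,\qquad V=U(X)+a(X)Z+b(X)G,
\]
where $X,Z,G$ are independent and
\[
a=\min\Big\{\frac1{\tau_0},\,2\sqrt{\frac{\vartheta+\beta}d}\Big\},\qquad b\geq 0,\qquad d\Big(\frac{a^2}4+b^2\Big)=\vartheta+\beta .
\]
If $\beta>0$, the species is chosen by an independent fair coin. The added kinetic energy $\beta/2$ then cancels the mean binding energy, so that $\mathcal I[\nu[\mu]]=\mathcal I[\mu]$. For $\mu=\mi$ we have $a=1/\tau_0$, because $d/(4\tau_0^2)\le2d/T^2$.

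\emph{Mixing.} Start from $(X_0,V_0)\sim\nu[\mi]$ and move on $[0,T/2]$ with velocity
\[
V_t=m(t)+\frac{S(t)}{S(0)}\,(V_0-m_0).
\]
Then $\E|\dot V_t|^2=|\dot m|^2+\dot S^2$, so this motion costs $\mathcal E_\beta/2$. The position $X_{T/2}$ equals $Z$ plus a variable independent of $Z$. The characteristic function of $Z$ vanishes, along with its first two derivatives, on $2\pi\mathbb Z^d\setminus\{0\}$; this is the Strang--Fix property of splines \cite{strang}. Hence
\[
\E\big[P(V_{T/2})\,e^{2\pi ik\cdot X_{T/2}}\big]=0
\]
for every $k\ne0$ and every polynomial $P$ of degree at most two. The local invariants at time $T/2$ are therefore the constants
\begin{align}\label{eq:mid}
\Big(1,\ m,\ \tfrac12\big(|m|^2+S^2-\beta\big)\Big)\Big|_{t=T/2}.
\end{align}
Carry out the same construction backward from time $T$, with $\int_{T/2}^TS(t)/S(T)\dd t$ in place of $\tau_0$, and call the corresponding preparation $\nu'[\,\cdot\,]$. This motion also costs $\mathcal E_\beta/2$, and its state at time $T/2$ has the same invariants \eqref{eq:mid}.

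\emph{Assembly.} For small $h>0$, apply Lemma~\ref{lem:convert} three times with the same $\theta$:
\begin{enumerate}
\item at time $h$, from $\Theta_h\mi$ to $\nu[\Theta_h\mi]$;
\item at time $T/2$, between the two midpoint states;
\item at time $T-h$, from $\nu'[\Theta_{-h}\mf]$ to $\Theta_{-h}\mf$.
\end{enumerate}
The droplet masses match, so this is a schedule. Let $\theta$ and the three durations tend to zero. By the continuity of $\mathcal T$, the costs of the first and last intervals vanish.

Finally let $h\to0$. The local invariants of $\Theta_h\mi$ converge in $L^1$ to those of $\mi$. Hence $\nu[\Theta_h\mi]\to\nu[\mi]$ weakly, with constant second moment, and likewise at time $T$. The two remaining transport costs therefore have limits of at most $\mathcal E_\beta/2$ each.
\end{proof}

\section{Examples}

\subsection{Gathering and Cooling a Planar Swarm}

The Morse example of \cite{source} uses $C_R=5$, $C_A=1.3$, $\ell_R=0.4$, and $\ell_A=1$. It gathers a swarm while narrowing its centered velocity distribution. Consider the analogous task on $\T^2$, with product endpoint densities that satisfy \eqref{eq:A}, zero mean velocities, and $S_T<S_0$. Without interaction, the limiting cost is at least $(S_0-S_T)^2/(2T)$. Since $C_R\ell_R^2=0.8<1.3$, the potential is catastrophic, and $J\to0$ on every horizon.

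If $C_R$ is raised to $8.125$ or more, the potential becomes H-stable. Then $J\to(S_0-S_T)^2/(2T)$ for all $T\ge2/S_T$, however concentrated the spatial target is.

\subsection{Pattern Formation at Constant Spread}

Let both endpoints have the same centered Maxwellian velocity distribution, of spread $S$ and independent of position. Let $\rho_{\rm initial}$ be uniform, and let $\rho_{\rm final}$ be bounded and not uniform. Free flight fixes $\mi$, so $\mathcal T_T(\mi,\mf)>0$. Yet $J\to0$ in both regimes when $ST\ge\sqrt{2d}$. By \eqref{eq:bench}, evolutions with uniformly bounded densities miss the minimum by an unbounded factor.

This example also shows that the horizon condition in Theorem~\ref{thm:main}(ii) cannot simply be dropped. For an H-stable potential, \eqref{eq:speed} bounds the root-mean-square speed, which gives
\[
\mathcal W_2(\rho_{\rm initial},\rho_{\rm final})\le T\big(S+2\sqrt{2TJ}\big)+o(1),
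\]
where $\mathcal W_2$ is the Wasserstein distance. If $ST<\mathcal W_2(\rho_{\rm initial},\rho_{\rm final})$, then $J$ stays away from $\mathcal E_0=0$.

\section{Conclusions}

On tori of dimension at least two, and in the iterated weak-noise, dilute limit, steering a catastrophic Morse swarm costs only what is needed to change its momentum. An H-stable swarm must also pay for its change of spread, and it pays for nothing else when its endpoint local variances are at least $2d/T^2$. The criterion that classifies uncontrolled Morse patterns is thus also the threshold between these two cost laws.

The theorem gives no rates, and its proof uses the order of the limits. It does not cover fixed noise, one space dimension, or the whole space. It also does not identify the H-stable limit when the variance condition fails. Of these questions, fixed noise seems the most interesting, since aiming agents precisely then has an entropic price.

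\appendix

\section{Construction of the Collisions}\label{app:collisions}

We prove Proposition~\ref{prop:collisions}. Write $|A|_2=|A|+|\nabla_xA|+|\nabla_x^2A|$ and $c=1/(2\ell_A)$. Since $d\ge2$, the functions $e^{c|x|}\nabla^jW$ are integrable for $j\le2$. For a Lipschitz function $\rho$ we have $\nabla^jF[\rho]=-\nabla^jW*\nabla\rho$. Hence $F[\rho]$ is $C^2$ and
\begin{align}\label{eq:field}
|F[\rho]|_2(x)\le C\,\|\nabla\rho\|_\infty\,e^{-c\,{\rm dist}(x,\,{\rm supp}\,\rho)}.
\end{align}

\subsection{A Droplet}

Suppose $\int W<0$, and put $n=4+d/2$. We minimize
\[
\mathcal F(\rho)=\kappa\int\rho^{1+1/n}+\frac12\int\rho\,(W*\rho)
\]
over radial $\rho\ge0$ of mass at most one. The uniform density on a large ball has negative interaction energy, so $\inf\mathcal F<0$ for small $\kappa>0$. A minimizing sequence is bounded in $L^{1+1/n}$. Since $d\ge2$, we have $(|W|*\rho)(x)\to0$ as $|x|\to\infty$, uniformly over these radial $\rho$. The interaction term is therefore weakly continuous along the sequence, and a nonzero minimizer $\rho^*$ exists.

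With $\Phi=W*\rho^*$, the Euler--Lagrange equation reads
\[
\kappa(1+1/n)(\rho^*)^{1/n}=(e_0-\Phi)_+
\]
for a constant $e_0$. Integration against $\rho^*$ gives $e_0\int\rho^*\le2\mathcal F(\rho^*)<0$. Since $\Phi$ vanishes at infinity, $\rho^*$ is supported in an open ball $\{|x|<R_0\}$. As $\Phi$ is Lipschitz, so is $\rho^*$. It follows in turn that $\Phi\in C^3$, that $\rho^*\in C^3_c$, and that $F^*=F[\rho^*]$ has three bounded derivatives.

For a suitable constant $C$, the function
\[
f^*(x,v)=C\big(e_0-\Phi(x)-\tfrac12|v|^2\big)_+^4\ \in C_c^3
\]
has spatial density $\rho^*$. It is stationary, being a function of the particle energy. Its kinetic energy is $\frac d{2n}\kappa\int(\rho^*)^{1+1/n}$, so its total energy is at most $\mathcal F(\rho^*)<0$. Thus $f^*$ is a droplet.

\subsection{Two Estimates}

Second derivatives with respect to labels are understood in $L^\infty$. Consider trajectories $\ddot X=A(t,X)$ along which $|A|_2\le\alpha\jt^{-5/2}$. Suppose that their data at $t=0$ have bounded first and second derivatives in a label $z$. For small $\alpha$,
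\begin{align}\label{eq:var}
|\dot X(t)-\dot X(0)|+|\nabla_z\dot X(t)-\nabla_z\dot X(0)|\le C\alpha,\qquad|\nabla_z^2X(t)|\le C\jt^{3/2}.
\end{align}
Indeed, $\int\jt|\nabla A|\dd t\le C\alpha$ gives $|\nabla_zX|\le C\jt$ and the first bound. The second derivative $K=\nabla_z^2X$ then satisfies $|\ddot K|\le\alpha\jt^{-5/2}|K|+C\alpha\jt^{-1/2}$, and two integrations give the second bound.

Next, let $\Xi$ be a map on a ball with $|\nabla\Xi-LI|\le|L|/2$, and let $\phi\in C^1_c$ be supported in that ball. Then $\Xi$ is injective, and the change of variables formula gives
\begin{align}\label{eq:push}
\|\Xi_\#\phi\|_\infty\le\frac{C\|\phi\|_\infty}{|L|^d},\qquad
\|\nabla\,\Xi_\#\phi\|_\infty\le\frac{C\|\phi\|_{C^1}}{|L|^{d+1}}\Big(1+\frac{\|\nabla^2\Xi\|_\infty}{|L|}\Big).
\end{align}

\subsection{The Projectile}

The droplet will be destroyed by a cloud that passes through it and makes it expand. Let $p\ge0$ be smooth and compactly supported in $\R^d\times\{2<|v|<3\}$. Under free flight it generates the field
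\[
F^\circ(t,\cdot)=F\Big[\int p(\,\cdot-tv,v)\dd v\Big].
\]
For part (b), we choose $p$ so that
\begin{align}\label{eq:kick}
\Big|\int_\R\nabla F^\circ(t,x)\dd t-I\Big|\le\frac18\qquad\text{for }|x|\le R_0 .
\end{align}
To do so, take $p(y,v)=\phi(y/L)\psi(v)$ with $\phi,\psi\ge0$ radial and nonzero, and with $\phi$ vanishing near the origin. The time-integrated density is $LN(x/L)$, where $N$ is a positive multiple of $\phi*|x|^{1-d}$. Since $\Delta|x|^{1-d}=(d-1)|x|^{-d-1}>0$ away from the origin, $\nabla^2N(0)$ is a positive multiple of $I$. As $L\to\infty$,
\[
L\int_\R\nabla F^\circ(t,x)\dd t=-\int W(y)\,\nabla^2N\Big(\frac{x-y}L\Big)\dd y\ \longrightarrow\ -\Big(\int W\Big)\nabla^2N(0),
\]
locally uniformly. The limit is a positive multiple of $I$. Fixing a large $L$ and multiplying $p$ by a constant gives \eqref{eq:kick}.

\subsection{The Fixed Point}

The projectile will have distribution $\eta p$ at $t=0$. The target will be asymptotic, as $t\to-\infty$, to the droplet $f^*$ with velocities multiplied by $\delta$ and mass by $\delta^2$. We choose $\eta$ small first, and then $\delta\le\eta^2$ small. For part (a) there is no target: we set $\delta=R_0=0$ and omit \eqref{eq:K3} below.

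Fix $R\ge R_0+1$ such that $|y|<R$ on the support of $p$. Put
\[
\Omega^1_t=\{|x|\ge\tfrac32|t|-R\},\qquad\Omega_t^2=\{|x|\le\tfrac12|t|+R\},\qquad\omega_i(t,x)=e^{-c\,{\rm dist}(x,\Omega^i_t)}.
\]
Each $\omega_i$ is at most $Ce^{-c|t|}$ on the other set. Let $\mathcal K$ consist of the pairs of fields $(A_1,A_2)$, continuous together with two spatial derivatives, such that
\begin{subequations}
\begin{gather}
|A_1|_2\le C_0\eta\jt^{-5/2}\omega_1,\label{eq:K1}\\
|A_2-\delta^2F^*|_2\le\delta e^{ct}\omega_2\quad(t\le0),\qquad|A_2|_2\le\delta\jt^{-5/2}\omega_2\quad(t\ge0),\label{eq:K2}\\
\Big|\int_\R\nabla A_1(t,x)\dd t-\eta I\Big|\le\frac\eta4\quad(|x|\le R_0).\label{eq:K3}
\end{gather}
\end{subequations}
This set is convex, and it is closed under locally uniform convergence of the fields and their two spatial derivatives. For large $C_0$ and small $\delta$, it contains $(\eta F^\circ,\delta^2e^{-t_+}F^*)$. We move both populations in the field $A_1+A_2$, call their densities $\rho^1$ and $\rho^2$, and show that $(F[\rho^1],F[\rho^2])\in\mathcal K$.

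\emph{The projectile.} On $\Omega^1_t$ we have $|A_1+A_2|_2\le\alpha\jt^{-5/2}$ with $\alpha=(C_0+1)\eta$. By \eqref{eq:var}, trajectories with $|y|<R$ and $|v|>2$ remain in $\Omega^1_t$. After a partition of unity, apply \eqref{eq:push} to $y\mapsto X$ with $L=1$ when $|t|\le1$, and to $v\mapsto X$ with $L=t$ otherwise. This gives
\[
\rho^1_t\le C\eta\jt^{-d},\qquad\|\nabla\rho_t^1\|_\infty\le C\eta\jt^{-d-1/2}\le C\eta\jt^{-5/2}.
\]
Here $C$ does not depend on $C_0$ as long as $\alpha$ is small. By \eqref{eq:field}, we can therefore fix $C_0$ so that $F[\rho^1]$ satisfies \eqref{eq:K1} for small $\eta$.

As $\eta\to0$, the trajectories approach free flight, uniformly over $\mathcal K$. For each $t$, the equi-Lipschitz densities $\rho^1_t/\eta$ then converge uniformly to the free density. By dominated convergence,
\begin{align}\label{eq:born}
\int_\R\big\|F[\rho^1_t]/\eta-F^\circ(t,\cdot)\big\|_{C^1}\dd t\to0 .
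\end{align}
Together with \eqref{eq:kick}, this gives \eqref{eq:K3} for $F[\rho^1]$.

\emph{The target for $t\le0$.} The unperturbed orbits are $X^*(s)=x^*(\delta s)$, where $\ddot x^*=F^*(x^*)$. Fix $t\le0$ and label them by $z=(a,w)=(x^*(\delta t),\dot x^*(\delta t))$. By stationarity, the labels have distribution $\delta^2f^*$. For all $|a|\le R_0$ and all $w$ in a fixed bounded set, these orbits have speed $O(\delta)$. Their first two derivatives in $z$ are $O(e^{C\delta(t-s)})$ for $s\le t$.

Put $\tilde A=A_1+A_2-\delta^2F^*$, so that $|\tilde A|_2\le C\eta e^{cs}$ on $\Omega^2_s$. Define $X=X^*+Y$ by
\begin{align}\label{eq:Y}
Y(s)=\int_{-\infty}^s(s-r)\Big[\delta^2F^*(X^*+Y)-\delta^2F^*(X^*)+\tilde A(r,X^*+Y)\Big]\dd r .
\end{align}
On the unit ball of the norm $\sup_se^{-cs}|Y(s)|$, the paths stay in $\Omega^2_s$, and the right side is a contraction with constant $O(\eta)$. Differentiating the Picard iterates, and using the three bounded derivatives of $F^*$, gives for $j\le2$ and small $\delta$
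\[
|\nabla_z^jY(s)|+|\nabla_z^j\dot Y(s)|\le C\eta\,e^{cs+C\delta(t-s)},\qquad s\le t .
\]
By uniqueness, the trajectory does not depend on the time used for labeling. At $s=t$ the position is $a+Y$, which is within $C\eta e^{ct}$ of the identity in $a$, together with two derivatives. Changing variables in $a$ and integrating in $w$ yields
\[
\|\nabla(\rho^2_t-\delta^2\rho^*)\|_\infty\le C\delta^2\eta\,e^{ct}.
\]
By \eqref{eq:field}, $F[\rho^2]$ satisfies the first bound in \eqref{eq:K2}.

\emph{The target for $t\ge0$.} Use the labels at time zero, and let $P=\nabla_aX$. By \eqref{eq:var},
\[
|X-a|+|P-I|\le C\eta\jt,\qquad|\nabla_a^2X|\le C\jt^{3/2}.
\]
Thus $X$ stays in $\Omega^2_t$, where $|A_1|_2\le C\eta e^{-c|t|}$. From \eqref{eq:Y}, the variational equation, and $\delta\le\eta^2$, we get
\[
\dot P(0)=\int_{-\infty}^0\nabla A_1(s,a)\dd s+O(\eta^2),\qquad
\ddot P(t)=\nabla A_1(t,a)+O\big(\eta^2\jt^{-3/2}\big).
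\]
Integrating twice,
\[
P(t)=I+t\int_\R\nabla A_1(s,a)\dd s+O(\eta+\eta^2t).
\]
By \eqref{eq:K3}, $|P-(1+\eta t)I|\le(1+\eta t)/2$ for small $\eta$, so the target expands in every direction. Fix such an $\eta$. Applying \eqref{eq:push} with $L=1+\eta t$ gives
\[
\rho^2_t\le C_\eta\delta^2\jt^{-d},\qquad\|\nabla\rho^2_t\|_\infty\le C_\eta\delta^2\jt^{-5/2}.
\]
For small $\delta$, this yields the second bound in \eqref{eq:K2}.

\emph{Conclusion.} The densities are uniformly Lipschitz in $x$ and move with bounded velocities, so they are equicontinuous in $(t,x)$. Approximating $\nabla^jW$ in $L^1$ by smooth kernels shows that the new fields and their two spatial derivatives are equicontinuous as well. The image of $\mathcal K$ is therefore relatively compact. The map is continuous, since convergence of the fields implies convergence of the trajectories; the tail of \eqref{eq:Y} is uniformly small.

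The Schauder--Tychonoff theorem gives a fixed point, which is a solution. The estimates above verify Definition~\ref{def:collision}, where the bounds on gas trajectories follow by integrating $|\ddot X|\le C\jt^{-5/2}$. This proves (b).

\subsection{A Nontrivial Elastic Collision}

Take $\delta=0$. Let $\odot$ denote the symmetrized tensor product, and put $k(y,w)=-\int_\R\nabla W(y+tw)\dd t$, which is $O(1/|w|)$. Integrating $\frac{\rm d}{{\rm d}t}(\dot X\otimes\dot X)$, using \eqref{eq:born}, and symmetrizing gives $Q=\eta^2(Q_0(p)+o(1))$, where
\[
Q_0(p)=\iint(v-v')\odot k(y-y',v-v')\,p(y,v)\,p(y',v')\dd y\dd v\dd y'\dd v' .
\]
The kernel is bounded and symmetric, and it is continuous where $v\ne v'$. If $Q_0(p)$ vanished for every admissible $p$, polarization would give $k(\cdot,w)\equiv0$ for some $w\ne0$. The integrals of $W$ along all lines parallel to $w$ would then be equal. This is impossible, because for distant lines they are negative and tend to zero. Choosing $p$ with $Q_0(p)\ne0$, and then $\eta$ small, proves (a). \qed

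\section{Realizing a Schedule}\label{app:realize}

We prove Proposition~\ref{prop:realize}. We first construct a noiseless random path $X$ with the exact endpoint laws, whose control is the residual $\ddot X-g[\rho_t](X)$. The noise is restored at the end.

\subsection{Discretization}

At each time $t_k$, $1\le k\le n$, make three replacements.
\begin{enumerate}
\item Replace each intensity by finitely many atoms of weight $1/\lambda$, called \emph{sites}.
\item Replace the spectator droplets by atoms of mass $M/\lambda$. Give all atoms distinct positions.
\item Replace the spectator gas by a bounded, compactly supported density whose spatial support avoids these positions. Choose its mass so that the total is one.
\end{enumerate}
The droplets must be counted consistently. Let $D_k$ be the droplet mass between $t_k$ and $t_{k+1}$, and let $D_k'$ be the spectator droplet mass at $t_k$. Put $N_k=\lfloor\lambda D_k/M\rfloor$ and $N_k'=\lfloor\lambda D_k'/M\rfloor$. We use $N_k'$ spectator droplets, $N_{k-1}-N_k'$ destruction sites, and $N_k-N_k'$ creation sites.

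All replacements can be made to converge as $\lambda\to\infty$, weakly and with second moments. The third is possible because the spectator gas has positive mass. By the continuity of $\mathcal T$, the cost converges to that of the schedule. From now on $\lambda$ is fixed, and constants may depend on everything except $\ep$ and $\sigma$.

\subsection{Routing}

Let all agents fly freely during the windows $I_k=\{t\in[0,T]:|t-t_k|\le2\tau\}$, $0\le k\le n+1$, apart from the velocity jumps at the sites. In the interior windows the velocities are bounded. Hence, for small $\tau$, the groups belonging to different sites, the spectator droplets, and the spectator gas remain at positive mutual distances. For $\tau\le|t-t_k|\le2\tau$, the gas of a site is also separated from that site's droplet, by Definition~\ref{def:collision}.

Between consecutive windows, use optimal couplings and cubic arcs. The droplets have equal masses, so their coupling can be taken to be a matching. As $\tau\to0$, the total cost tends to that of the discretized schedule. Fix a small $\tau$.

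We next remove unplanned encounters with droplets. Let $b(t)$ be smooth and positive between two windows, with $b=\dot b=0$ at both ends. For a given arc, the vectors $\xi$ for which adding $b(t)\xi$ produces a meeting with a given droplet lie on countably many $C^1$ curves. They form a null set, since $d\ge2$. Arbitrarily small perturbations, made one droplet at a time, thus render the droplet paths disjoint.

There are no droplets in the first and last intervals. In the other intervals, the gas arcs lie in a compact family whose endpoints avoid the droplets. Each arc has an arbitrarily small perturbation that avoids the droplets, and the same perturbation works for nearby arcs. By compactness, finitely many perturbations keep all the gas at a fixed positive distance from the droplets. The change in cost is as small as we wish.

\subsection{Inserting the Collisions}

Choose a smooth $\chi:[0,T]\to[0,1]$ that vanishes exactly when $|t-t_k|\le\tau$ for some $0\le k\le n+1$, and equals one outside the windows. For a site $(x,w)$ with collision $\Pi$, replace the free paths on $I_k$ by
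\[
x+(t-t_k)w+\ep\Big[(1-\chi(t))X(s)+\chi(t)X^\infty(s)\Big],\qquad s=\frac{t-t_k}\ep,
\]
weighted by $\Pi/\lambda$. Here $X^\infty(s)$ is $sV^\pm$ for the gas and $X^*(s)$ for a bound group. Elsewhere, replace each point droplet $\bar x(t)$ by the paths $\bar x(t)+\ep X^*(t/\ep)$, with total mass $M/\lambda$. Since droplets are stationary, the phase-space laws agree at the window boundaries. The pieces can therefore be glued into one random path.

Finally, let $\xi$ be an independent uniform point of a ball of radius $r$. Add $\chi(t)\xi$ to the path while it belongs to the gas, and $\ep^3\chi(t)\xi$ while it belongs to a droplet. The species changes only where $\chi=0$, so this is well defined. Take $r$ independent of $\ep$ and small enough to preserve all separations. The resulting path has the exact endpoint laws, and its position has a density at every time.

Three observations determine its residual as $\ep\to0$.
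\begin{enumerate}
\item \emph{Diffuse gas exerts a vanishing force.} A measure that gives mass $O(\ep^d)$ to every ball of radius $\ep$ generates a force $O(\ep^{d-1})$ everywhere. This applies to all gas outside the windows, because of $\xi$. It applies to the spectator gas, and to the first and last windows by \eqref{eq:A}. It also applies to the gas of a site when $|t-t_k|\ge\tau$. Indeed, the rescaled collision then has gas density $O(\tau^{-d})$, the interpolation moves agents by $O(\ep)$, and adding $\chi\xi$ is a convolution. By Definition~\ref{def:collision}, these paths differ from straight lines, apart from $\chi\xi$, by a term with acceleration $O(\ep)$.

\item \emph{Concentrated groups act only on themselves.} Each droplet, and each site during $|t-t_k|\le\tau$, is at a positive distance from all other agents and from its own periodic images. The forces across these distances are exponentially small in $1/\ep$.

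\item \emph{Their internal motion needs no control.} For $|t-t_k|\le\tau$, the self-force of a site is $\ep^{-1}F[\rho_s](X(s))$, which is exactly its acceleration. The same holds for the internal acceleration of an unperturbed droplet. The interpolation and the term $\ep^3\chi\xi$ displace droplet agents by $O(\ep^2)$ in unscaled units, and add an acceleration $o(1)$. We have $|\nabla W(x+y)-\nabla W(x)|\le C|y|/|x|$, and $1/|x|$ is locally integrable. The self-force therefore changes by $O(\ep^2)/\ep$.
\end{enumerate}
Thus the residual equals the acceleration of the routed arcs plus $O(r)+o(1)$, uniformly. For small $r$, and then all small $\ep$, its energy is as close as we wish to the cost of the discretized schedule.

\subsection{Restoring the Noise}

Fix $\ep$ and the path $X$ just constructed, and write $z_t=(X_t,\dot X_t)$. It remains to show that $\limsup_{\sigma\to0}J$ is at most the energy of its residual.

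On $[0,T-h]$, put $X_t^\sigma=X_t+\sigma\int_0^tB_s\dd s$ with an independent Brownian motion. This solves \eqref{eq:sde} with the control $\ddot X_t-g[\rho^\sigma_t](X_t^\sigma)$. The kernel $\nabla W_{\lambda,\ep}$ is bounded and is continuous away from the origin, and $\rho_t$ has no atoms. Hence this control converges in $L^2$ to the residual as $\sigma\to0$.

On $[T-h,T]$ we use a block approximation, as in \cite{carlier}. Partition phase space into equal small cubes. Let $\pi_j$ be their masses under $\mf$, and let $\mu^j$ be the conditional laws. The finite second moment gives $\sum_j\pi_j\log(1/\pi_j)<\infty$. Given the current state $z$ and the index $j$ of the cube containing $z_T$, steer the agent to the law $\mu^j$. The terminal law is then exactly $\mf$.

To do this, reweight the non-interacting kinetic Brownian motion by a function of its endpoint. The resulting drift has energy $\sigma^2$ times the relative entropy of $\mu^j$ with respect to the transition law from $z$ \cite{follmer}. That transition law has density at least $C^{-1}(\sigma h)^{-2d}e^{-c_h(z,\cdot)/\sigma^2}$. Writing $z'$ for the terminal state, the mean energy of the drift is therefore at most
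\[
\E\,c_h(z,z')+\sigma^2\Big[\log\big(C(\sigma h)^{2d}\sup\mf\big)+\sum_j\pi_j\log\frac1{\pi_j}\Big].
\]
As $\sigma\to0$ and then the mesh tends to zero, this converges to
\[
\E\,c_h(z_{T-h},z_T)\le\frac12\,\E\int_{T-h}^T|\ddot X|^2\dd t .
\]
The control is this drift minus the bounded force $g$. Its limiting energy on $[T-h,T]$ thus vanishes as $h\to0$, which completes the proof. \qed

\end{document}
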